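# A Dimension-Free O(α²)-Approximation Algorithm for the Euclidean Minimum Power Cover Problem with Submodular Penalty, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the minimum power cover problem with submodular penalty (SPMPC), a sensor of radius $r$ consumes power $r^\alpha$, and the users left uncovered are charged by a monotone submodular function given by a value oracle. An $O(\alpha)$-approximation is known on the plane, but in Euclidean space of arbitrary dimension the best known ratio depending only on $\alpha$ is $3^\alpha+1$. We give a randomized polynomial-time algorithm with expected ratio $O(d\log(1+\alpha^2/d))$ in $\mathbb R^d$, which is $O(\alpha^2)$ in every dimension. In $\ell_q$, for fixed $1\le q<\infty$, its ratio is $O(\alpha^{\max\{2,q\}})$. These dimension-free ratios are optimal up to constant factors. For each fixed $\alpha$, this holds unconditionally among algorithms making subexponentially many queries. When $\alpha$ is part of the input, it holds even without penalties, unless NP has randomized quasi-polynomial-time algorithms. We also show that the natural linear program has integrality gap $\Theta(d\log(1+\alpha^2/d))$ in $\mathbb R^d$ for all $d\ge7$ and $\alpha\ge1$.

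**Keywords:** power cover; submodular function; randomized rounding; integrality gap; hardness of approximation

## 1. Introduction

An instance of the minimum power cover problem consists of $n$ users and $m$ sensors in a metric space. A sensor reaches all users within distance $r$ at power $r^\alpha$, where $\alpha\ge1$, and every user must be reached at minimum total power. The primal dual method of Charikar and Panigrahy [1] gives the ratio $3^\alpha$ in any metric. Bilò et al. [2] obtained a polynomial time approximation scheme (PTAS) in Euclidean space when both $\alpha$ and the dimension are fixed. Bandyapadhyay and Varadarajan [3], motivated in part by high-dimensional Euclidean space, gave a quasi-polynomial time scheme for fixed $\alpha$ in any metric. They also proved logarithmic hardness in general metrics when $\alpha\ge\log n$. Recently, Grandoni et al. [4] found a PTAS for the related minimum sum of radii problem, where $\alpha=1$.

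In the partial cover version, only a prescribed number of users must be reached. Li et al. [5] proved the ratio $3^\alpha$ for it. Dai et al. [6] reduced this to $O(\alpha)$ on the plane by introducing relaxed independent sets.

In the version with submodular penalty (SPMPC), any set of users may be rejected at a price given by a monotone submodular function. Liu et al. [7] gave a $(3^\alpha+1)$-approximation algorithm, whose analysis uses only the triangle inequality. Dai [8] used relaxed independent sets to obtain $O(\alpha)$ on the plane. There a constant ratio also follows by combining the disk cover algorithm of Chan et al. [9] with Lemma 1 below. Both planar arguments fail in high dimension. This leaves the question of whether the dependence on $\alpha$ becomes polynomial because the dimension is small or because the distance is Euclidean.

We show that the Euclidean distance is enough, and we determine the polynomial. Write
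$$C(d,\alpha)=d\ln(1+\alpha^2/d)\le\alpha^2,\qquad q^*=\max\{2,q\}.$$

- **Algorithm (Theorem 1).** SPMPC has a randomized algorithm with expected ratio $O(C(d,\alpha))$ in $\mathbb R^d$, and $O(\alpha^{q^*})$ in $\ell_q^d$ for fixed $1\le q<\infty$. Its running time is polynomial in the input size and $\alpha$. The same bounds hold without penalties and for partial cover.
- **Optimality (Theorems 2 and 3).** For each fixed $\alpha$ and sufficiently large dimension, every algorithm making $2^{o(n)}$ penalty queries has ratio $\Omega(\alpha^{q^*})$. In general metrics its ratio is at least $3^\alpha$. If $\alpha$ and the dimension are part of the input, the bound $\Omega(\alpha^{q^*})$ also holds for polynomial-time algorithms without penalties, unless NP has randomized quasi-polynomial-time algorithms.
- **A given dimension (Theorem 4).** For $d\ge7$, the integrality gap in $\mathbb R^d$ is $\Theta(C(d,\alpha))$. Unlike on the plane, no algorithm making $2^{o(n)}$ queries has a ratio independent of $\alpha$ in $\mathbb R^7$.

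These results concern the growth in $\alpha$. We have not optimized constants, and our dimension-free Euclidean bound is below $3^\alpha+1$ for $\alpha\ge15$.

The analysis borrows Gaussian perturbation and change of measure from the PAC-Bayes margin bounds of learning theory [10,11]. The closest work on covering is by Alon et al. [12], who use dimension-independent $\varepsilon$-nets with margin to relate fractional covers by Hamming balls to covers by enlarged balls. The usual net bounds contain a factor logarithmic in the fractional covering number. We avoid this factor, and handle all radii together, by charging errors to a dual solution. The exponent $q^*$ also occurs in the communication complexity of inner products [13]. Our three lower bounds build on constructions of Svitkina and Fleischer [14], Lund and Yannakakis [15], and Pach and Tardos [16]; see also [17] for nets for axis-parallel ellipses.

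Section 2 gives the notation and the linear programs. Section 3 recalls the algorithm of [8]. Section 4 presents the new algorithm, Sections 5 and 6 prove the lower bounds, and Section 7 concludes.

## 2. Preliminary

Let $U$ be the set of users and $S$ the set of sensors. The penalty $\pi:2^U\to\mathbb R_+$ is monotone and submodular, satisfies $\pi(\emptyset)=0$, and is accessed by value queries. A solution gives each sensor $s$ a power $p(s)$, and $s$ covers $u$ if $\operatorname{dist}(u,s)^\alpha\le p(s)$. The value of the solution is $\sum_s p(s)+\pi(R)$, where $R$ is the set of uncovered users. Ratios of randomized algorithms refer to the expected value.

Users located at a sensor are covered for free, so we delete them. Let $\mathcal D$ be the set of at most $mn$ disks (metric balls) $Disk(s,\operatorname{dist}(u,s))$. A disk $D$ has center $c(D)$, radius $r(D)>0$, power $p(D)=r(D)^\alpha$ and user set $U(D)$. If several chosen disks share a center, only the largest is kept. We treat the powers as given numbers; computing with $1.01$-approximations changes only constants.

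For a vector $x$ indexed by $\mathcal D$, put $p(x)=\sum_Dp(D)x_D$ and $x(Z)=\sum_{D\in Z}x_D$. The relaxation used in [7,8] is
$$\min\Big\{p(x)+\sum_{T\subseteq U}\pi(T)z_T:\ \sum_{D:u\in U(D)}x_D+\sum_{T\ni u}z_T\ge1\ \ \forall u\in U,\ \ x,z\ge0\Big\}.\tag{1}$$
Its dual can be separated by submodular minimization, so an optimal solution with polynomial support can be found in polynomial time [18].

For $W\subseteq U$, the cost of covering $W$ fractionally is
$$\lambda(W)=\min\Big\{p(x):\ \sum_{D:u\in U(D)}x_D\ge1\ \ \forall u\in W,\ \ x\ge0\Big\}.\tag{2}$$
An optimal $x$ lies in $[0,1]^{\mathcal D}$. By duality,
$$\lambda(W)=\max\Big\{\sum_{u\in W}y_u:\ \sum_{u\in W\cap Disk(s,r)}y_u\le r^\alpha\ \ \forall s\in S,\ r>0,\ \ y\ge0\Big\}.\tag{3}$$
The constraints for all $r>0$ follow from those for $\mathcal D$, by shrinking a disk to its farthest user.

We use three standard facts about the relative entropy $\mathrm{KL}$. First, it does not increase when the same map is applied to both distributions. Second, for distributions $P,Q$ on a finite set and any function $f$,
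$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f.\tag{4}$$
Third, for Gaussian distributions on $\mathbb R^k$,
$$\mathrm{KL}\big(\mathcal N(v,\sigma^2I)\,\|\,\mathcal N(0,\sigma_0^2I)\big)=\frac12\Big(k\ln\frac{\sigma_0^2}{\sigma^2}-k+\frac{k\sigma^2+|v|^2}{\sigma_0^2}\Big).\tag{5}$$

## 3. Overview of the Algorithm of [8]

The algorithm of [8] raises the dual variables until every user lies in a tight disk or a tight penalty set. It then discards a tight disk $D$ if $D$ shares a user with a larger tight disk $D'$ and $\operatorname{dist}(c(D),c(D'))\le\gamma r(D')$. Finally, it enlarges the remaining disks by the factor $1+\gamma$. On the plane, each user lies in $O(1/\gamma)$ remaining disks. The ratio is therefore $O((1+\gamma)^\alpha/\gamma)$, which is $O(\alpha)$ for $\gamma$ of order $1/\alpha$.

In $\mathbb R^d$, the unit disks centered at $e_1,\dots,e_d$ all contain the origin, and their centers are at mutual distance $\sqrt2$. For $\gamma<\sqrt2$ none is discarded, so the overlap is unbounded. For $\gamma\ge\sqrt2$ the enlargement has exponential cost.

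We retain the observation that enlarging a radius by $1+O(1/\alpha)$ costs only a constant factor. In place of bounded overlap we use constraint (3): multiplying the power of $D$ by $\tau$ gives a disk of dual weight at most $\tau p(D)$.

## 4. A Dimension-Free Rounding Algorithm

We begin with the property of the metric that the analysis needs. The *stretch*
$$\tau(u,D)=\operatorname{dist}(u,c(D))^\alpha/p(D)$$
is the factor by which the power of $D$ must be multiplied to reach $u$.

**Definition 1.** *An instance has $H$-sketches if, for each $D\in\mathcal D$, there are distributions $P_D$ and $Q_{D,u}$ $(u\in U(D))$ on subsets $Z$ of $\{D'\in\mathcal D:r(D')\ge r(D)\}$ with the following properties. For all $u\in U(D)$ and all $D'$ with $r(D')\ge r(D)$:*

- *(S1) $\mathrm{KL}(Q_{D,u}\|P_D)\le H$;*
- *(S2) if $u\in U(D')$, then $Q_{D,u}(D'\in Z)\ge1/2$;*
- *(S3) if $\tau(u,D')\ge128$, then $Q_{D,u}(D'\in Z)\le\tau(u,D')^{-2}$.*

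Informally, once $u$ is known to lie in $D$, about $H$ further bits give a noisy list of the larger disks containing $u$. The algorithm does not compute these distributions. It only needs an integer $\rho\ge\max\{128,16H\}$.

The algorithm has three stages. The first rejects users by the threshold rule of Bienstock et al. [19]. The second repeatedly samples disks from a fractional cover of the remaining users and enlarges them slightly. The third covers any leftover users individually.

**Algorithm 1** Iterated Rounding Algorithm

**Input:** An instance $(U,S,\alpha,\pi)$ and the integer $\rho$.
**Output:** A disk set $F$ and a rejected set $R$.

1. Compute an optimal solution $(x^*,z^*)$ of (1).
2. Set $R^{temp}:=\{u:\sum_{T\ni u}z^*_T\ge1/2\}$, $W:=U\setminus R^{temp}$ and $F:=\emptyset$.
3. Repeat $\lceil\log_2n\rceil$ times:
   - (a) Compute an optimal solution $x$ of (2) for $W$.
   - (b) Independently for each $D\in\mathcal D$, draw $X_D\sim\mathrm{Bin}(\rho,x_D)$.
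   - (c) For each $D$ with $X_D\ge1$, add $Disk(c(D),128^{1/\alpha}r(D))$ to $F$.
   - (d) Delete from $W$ the users covered by $F$.
4. For each $u\in W$, add to $F$ the cheapest disk containing $u$.
5. Let $R$ be the set of users not covered by $F$. Output $(F,R)$.

**Lemma 1.** *We have $\pi(R)\le2\sum_T\pi(T)z^*_T$ and $\lambda(U\setminus R^{temp})\le2p(x^*)$.*

**Proof.** The vector $2x^*$ fractionally covers $U\setminus R^{temp}$, which gives the second claim. List $R^{temp}$ as $u_1,u_2,\dots$ and put $w_{u_i}=\pi(\{u_1,\dots,u_i\})-\pi(\{u_1,\dots,u_{i-1}\})\ge0$. Submodularity and monotonicity give $\sum_{u\in T\cap R^{temp}}w_u\le\pi(T)$ for all $T$. Since $R\subseteq R^{temp}$,
$$\pi(R)\le\sum_{u\in R^{temp}}w_u\le2\sum_{u\in R^{temp}}w_u\sum_{T\ni u}z_T^*\le2\sum_T\pi(T)z^*_T.\qquad\square$$

The main step is that one round halves the fractional cost of the uncovered users.

**Lemma 2.** *Suppose the instance has $H$-sketches and $\rho\ge\max\{128,16H\}$. Let $x\in[0,1]^{\mathcal D}$ be a fractional cover of $W$, and let $W'$ be what remains of $W$ after steps 3(b)–(d). Then $\mathbb E\lambda(W')\le p(x)/2$.*

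**Proof.** For $Z\subseteq\mathcal D$ put $f(Z)=\rho x(Z)/2-X(Z)$, and let $M_D=\mathbb E_{Z\sim P_D}e^{f(Z)}$. For fixed $Z$,
$$\mathbb E_Xe^{-X(Z)}=\prod_{D\in Z}\big(1-(1-e^{-1})x_D\big)^\rho\le e^{-\rho x(Z)/2}.$$
Hence $\mathbb E_XM_D\le1$ for every $D$.

Now fix an outcome of $X$ and a user $u\in W'$. Let $r_u$ be the least radius such that
$$\mathcal A_u=\{D:u\in U(D),\ r(D)\le r_u\}$$
satisfies $x(\mathcal A_u)\ge1/2$. By minimality, the disks containing $u$ with radius at least $r_u$ also have total $x$-value at least $1/2$.

Take $D\in\mathcal A_u$ and $Z\sim Q_{D,u}$. By (S2), $\mathbb E_Zx(Z)\ge1/4$. Since $u$ is uncovered, $X_{D'}\ge1$ implies $\tau(u,D')>128$. Thus (S3) gives
$$\mathbb E_ZX(Z)\le\Phi(u):=\sum_{D'}X_{D'}\,\tau(u,D')^{-2}.$$
By (4) and (S1),
$$\rho/8-\Phi(u)\le H+\ln M_D\le\rho/16+M_D.$$
Averaging over $D\in\mathcal A_u$ with weights $x_D/x(\mathcal A_u)\le2x_D$, we obtain
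$$\frac{\rho}{16}\le\Phi(u)+2\sum_{D:u\in U(D)}x_DM_D.\tag{6}$$

Let $y$ be an optimal solution of (3) for $W'$. For each $D'$ with $X_{D'}\ge1$, dual feasibility gives
$$\sum_{u\in W'}\frac{y_u}{\tau(u,D')^2}=\int_{128}^\infty\frac2{t^3}\sum_{u\in W':\,\tau(u,D')\le t}y_u\,dt\le\int_{128}^\infty\frac{2p(D')}{t^2}\,dt=\frac{p(D')}{64}.$$
Multiply (6) by $y_u$ and sum over $W'$. Using dual feasibility again for the last term,
$$\frac\rho{16}\lambda(W')\le\frac1{64}\sum_DX_D\,p(D)+2\sum_Dx_D\,p(D)M_D.$$
Although $y$ depends on $X$, it no longer appears. Taking expectations gives
$$\mathbb E\lambda(W')\le\Big(\frac14+\frac{32}\rho\Big)p(x)\le\frac{p(x)}2.\qquad\square$$

It remains to construct the sketches.

**Lemma 3.** *Every instance in Euclidean $\mathbb R^d$ has $H$-sketches with*
$$H=\frac{d+1}2\ln\Big(1+\frac{8\alpha^2}{d+1}\Big)\le\min\{4\alpha^2,\,8C(d,\alpha)\}.$$

**Proof.** Translate and scale so that $D$ is the unit disk at the origin. For $\omega=(\omega',\omega'')\in\mathbb R^d\times\mathbb R$, put
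$$E_\omega(s)=\omega''-2\langle\omega',s\rangle+|s|^2.$$
Let $Z(\omega)$ consist of the disks $Disk(s,r)\in\mathcal D$ with $r\ge1$ and $E_\omega(s)\le r^2$.

Set $\sigma=1/(2\alpha)$ and $v(u)=(u,|u|^2)$, so that $|v(u)|^2\le2$. Let $Q_{D,u}$ be the law of $Z(\omega)$ for $\omega\sim\mathcal N(v(u),\sigma^2I)$. Let $P_D$ be its law for $\omega\sim\mathcal N(0,\sigma_0^2I)$, where $\sigma_0^2=\sigma^2+2/(d+1)$. Then (5) gives (S1).

Write $\delta=|u-s|$. Under the first Gaussian, $E_\omega(s)$ is normal with mean $\delta^2$ and variance $\sigma^2(1+4|s|^2)$. This gives (S2).

For (S3), suppose $t=\alpha\ln(\delta/r)\ge\ln128>17/4$. Then $\delta>r\ge1$ and $|s|\le2\delta$, so the variance is at most $17\sigma^2\delta^2$. Also $(\delta^2-r^2)/\delta=2r\sinh(t/\alpha)\ge2t/\alpha$. Therefore
$$\Pr[E_\omega(s)\le r^2]\le\exp\Big(-\frac{(2t/\alpha)^2}{34\sigma^2}\Big)=e^{-8t^2/17}\le e^{-2t}.\qquad\square$$

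**Lemma 4.** *For $1\le q<\infty$, every instance in $\ell_q^d$ has $O_q(\alpha^{q^*})$-sketches, with a constant independent of $d$.*

**Proof.** For $q\le2$, the metric $\|u-s\|_q^{q/2}$ embeds isometrically in Hilbert space [20]. The instance thus has the same disks and powers as a Euclidean instance with exponent $2\alpha/q$, and Lemma 3 applies.

Let $q>2$, and again let $D$ be the unit disk at the origin. We approximate $\|u-s\|_q^q$ by an inner product, using a Fourier transform on the logarithmic scale as is done for homogeneous kernels in [21].

Put $h(a,b)=|a-b|^q-|a|^q-|b|^q$, which vanishes when $ab=0$. For $ab\ne0$, let $w=\ln|a/b|$ and $\epsilon=\operatorname{sgn}(ab)$. Then $h(a,b)=|ab|^{q/2}h_\epsilon(w)$, where
$$h_\epsilon(w)=e^{q|w|/2}g_\epsilon(e^{-|w|}),\qquad g_\epsilon(z)=(1-\epsilon z)^q-1-z^q.$$
We have $g_\epsilon(0)=0$ and $|g_\epsilon'|\le q2^q$ on $[0,1]$. Hence
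$$|h_\epsilon(w)|\le q2^qe^{(q/2-1)|w|},\qquad|h'_\epsilon(w)|=O_q\big(e^{(q/2-1)|w|}\big)\quad(w\neq0).\tag{7}$$

Let $B=\ln(q2^{2q+1}\alpha)$. Let $\chi$ equal $1$ on $[-B,B]$, vanish outside $[-B-1,B+1]$, and be linear in between. Put $\tilde h(a,b)=\chi(w)h(a,b)$, with $\tilde h=0$ when $ab=0$. Since $|ab|^{q/2}e^{q|w|/2}=\max\{|a|,|b|\}^q$, (7) gives
$$|h(a,b)-\tilde h(a,b)|\le q2^qe^{-B}(|a|^q+|b|^q)=\frac{|a|^q+|b|^q}{2^{q+1}\alpha}.\tag{8}$$

For $j=0,1$ put $f_j=\chi\cdot(h_1+(-1)^jh_{-1})/2$, so that $\tilde h(a,b)=\sum_j\epsilon^j|ab|^{q/2}f_j(w)$. Each $f_j$ is Lipschitz with compact support. By (7) and $q>2$,
$$\|f_j\|_{L^2}+\|f_j'\|_{L^2}=O_q(\alpha^{q/2-1}).$$
By Plancherel's theorem and the Cauchy–Schwarz inequality, $f_j(w)=\int\hat f_j(\xi)e^{i\xi w}d\xi$ with $\int|\hat f_j|\le\Lambda$, where $1\le\Lambda=O_q(\alpha^{q/2-1})$. The $j$th term of $\tilde h(a,b)$ is therefore the inner product in $L^2(|\hat f_j|d\xi)$ of
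$$\operatorname{sgn}(a)^j|a|^{q/2+i\xi}\,\hat f_j/|\hat f_j|\qquad\text{and}\qquad\operatorname{sgn}(b)^j|b|^{q/2+i\xi}.$$
These functions, taken to be zero when $a=0$ or $b=0$ respectively, have squared norms at most $\Lambda|a|^q$ and $\Lambda|b|^q$.

Take the direct sum over $j$ and over the $d$ coordinates, regarded as a real Hilbert space. Append one coordinate, equal to $\|u\|_q^q$ for a user and to $1$ for a sensor. This gives vectors $\phi(u)$ and $\psi(s)$. For $\|u\|_q\le1\le r$ and $\|s\|_q\le2r$, the norm bounds and (8) give
$$|\phi(u)|^2\le3\Lambda,\qquad|\psi(s)|^2\le3\cdot2^q\Lambda r^{2q},$$
$$\big|\,\|s\|_q^q+\langle\phi(u),\psi(s)\rangle-\|u-s\|_q^q\,\big|\le r^q/\alpha.$$
Only finitely many vectors occur, so we work in their span.

Let $Z(\omega)$ consist of the disks $Disk(s,r)\in\mathcal D$ with
$$r\ge1,\qquad\|s\|_q\le2r,\qquad\|s\|_q^q+\langle\omega,\psi(s)\rangle\le(1+1/\alpha)r^q.$$
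Set $\sigma^{-2}=3\cdot2^q\Lambda\alpha^2$. Define $Q_{D,u}$ by $\omega\sim\mathcal N(\phi(u),\sigma^2I)$ and $P_D$ by $\omega\sim\mathcal N(0,\sigma^2I)$. By (5), their relative entropy is $O_q(\Lambda^2\alpha^2)=O_q(\alpha^q)$.

If $\|u-s\|_q\le r$, then $\|s\|_q\le2r$ and the mean of the tested quantity is at most the threshold. This gives (S2). Suppose instead that $t=\alpha\ln(\|u-s\|_q/r)\ge\ln128$ and $\|s\|_q\le2r$. The mean then exceeds the threshold by at least $(2t-2)r^q/\alpha$, and the standard deviation is at most $r^q/\alpha$. So the disk is included with probability at most $e^{-2(t-1)^2}\le e^{-2t}$, which is (S3). $\square$

**Theorem 1.** *On an instance with $H$-sketches, Algorithm 1 with $\rho=\max\{128,\lceil16H\rceil\}$ returns a solution of expected value at most $512\rho+2$ times the optimum of (1). In particular, SPMPC has a randomized algorithm, polynomial in the input size and $\alpha$, with ratio*

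- *$O(d\log(1+\alpha^2/d))$, and hence $O(\alpha^2)$, in Euclidean $\mathbb R^d$;*
- *$O_q(\alpha^{\max\{2,q\}})$ in $\ell_q^d$, for fixed $1\le q<\infty$.*

**Proof.** Let $W_i$ be the set $W$ after $i$ rounds. Lemma 2 gives $\mathbb E\lambda(W_i)\le2^{-i}\lambda(W_0)$. Conditional on $W_i$, the next round adds expected power at most $128\rho\lambda(W_i)$.

In step 4, the cheapest disk containing a user of $W$ has power at most $\lambda(W)$. So this step adds expected power at most $n2^{-\lceil\log_2n\rceil}\lambda(W_0)\le\lambda(W_0)$. Thus
$$\mathbb E\sum_{D\in F}p(D)\le(256\rho+1)\lambda(W_0).\tag{9}$$
Lemma 1 now gives the first claim, and Lemmas 3 and 4 give the others. $\square$

**Remark 1.** Inequality (9) holds for any starting set $W_0$. Taking $W_0=U$ gives the same ratios without penalties. The reduction from partial cover in [22,23] uses its covering subroutine only to cover a subset of users at $\beta$ times the cost of a fractional cover, and it yields the ratio $\frac e{e-1}(\beta+1)$ [23, Section 3]. Hence the same orders of approximation hold for minimum power partial cover.

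## 5. Matching Lower Bounds

We first show how a cheap random assignment that covers almost everyone yields a query lower bound. The hidden-set penalty is of the type used in [14].

**Lemma 5.** *Fix $\alpha$ and finite sets $U_0,S_0$ in a normed space. Suppose every cover of $U_0$ has power at least $b>0$. Suppose also that a random power assignment of expected total power at most $a$ leaves each user uncovered with probability at most $\delta$. Then every randomized algorithm for SPMPC in this space that makes $2^{o(n)}$ queries has ratio at least $b/(a+\delta b)$.*

**Proof.** Take $K$ translates of the configuration, so far apart that reaching another copy needs power more than $bK$. Draw the random assignment independently in each copy, and let $R$ be the set of uncovered users. Fix $\varepsilon>0$, put $\mu=(\delta+\varepsilon)K$, and define
$$\pi_0(T)=b\min\{K,|T|\},\qquad\pi_R(T)=b\min\big\{K,\ |T\setminus R|+\min\{|T\cap R|,\mu\}\big\}.$$
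Both functions are monotone and submodular, and $\pi_R\le\pi_0$.

Under $\pi_0$, every solution has value at least $bK$. Indeed, if its power is below $bK$ and it rejects $T$, then at least $K-|T|$ copies are fully covered by their own sensors. Under $\pi_R$, the expected optimum is at most $aK+b\mu$.

Fix $T$ and a subset $T'\subseteq T$ of size $\min\{K,|T|\}$. If $|T'\cap R|\le\mu$, then $\pi_R(T)\ge\pi_R(T')=\pi_0(T)$, so the two functions agree on $T$. The quantity $|T'\cap R|$ has mean at most $\delta K$ and is a sum of $K$ independent variables in $[0,|U_0|]$. Hoeffding's inequality gives
$$\Pr[\pi_R(T)\ne\pi_0(T)]\le\exp(-2\varepsilon^2K/|U_0|^2).$$

Fix the random bits of the algorithm and run it on $\pi_0$. Its queries and its rejected set form $2^{o(K)}$ sets that do not depend on $R$. With probability $1-o(1)$, $\pi_R$ agrees with $\pi_0$ on all of them. The run on $\pi_R$ is then identical and has value at least $bK$. So the ratio is at least $(1-o(1))\,b/(a+(\delta+\varepsilon)b)$. Let $K\to\infty$ and then $\varepsilon\to0$. $\square$

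The next two theorems use the same points. Let $q\ge2$ and
$$k=\big\lfloor(\alpha/(3q^2))^q\big\rfloor,$$
and assume $k\ge1$. Let $A$ be a finite set with $0\notin A$. A *profile* is a vector $\nu$ of nonnegative integers indexed by $A\cup\{0\}$ with sum $k$. It defines the $\ell_q$ unit vector
$$w(\nu)=-\sum_i(\nu_i/k)^{1/q}e_i.$$
For $\kappa\in\{0,1\}$ and $a\in A$, put
$$\operatorname{cost}_\kappa(\nu,a)=\Big(\frac{\kappa+\|w(\nu)-e_a\|_q^q}{\kappa+2}\Big)^{\alpha/q}.$$

**Lemma 6.** *We have $\operatorname{cost}_\kappa(\nu,a)\ge1$, with equality if $\nu_a=0$. If numbers $p_a\ge0$ satisfy $\sum_{a\in A}p_a\le k/2$, then there is a profile whose support in $A$ is $\{a:p_a\ge1\}$ and which satisfies $\operatorname{cost}_\kappa(\nu,a)>p_a$ for all $a\in A$.*

**Proof.** With $\theta=(\nu_a/k)^{1/q}\in[0,1]$,
$$\|w(\nu)-e_a\|_q^q=1-\theta^q+(1+\theta)^q\ge2+2\theta,$$
with equality at $\theta=0$. This proves the first claim. Since $1+2\theta/3\ge e^{\theta/3}$, we also have
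$$\operatorname{cost}_\kappa(\nu,a)\ge e^{\alpha\theta/(3q)}\ge\exp(q\nu_a^{1/q})>\nu_a.$$
Take $\nu_a=\lceil p_a\rceil$ if $p_a\ge1$, and $\nu_a=0$ otherwise. These numbers sum to at most $k$, and $\nu_0$ takes the remainder. $\square$

For $q<2$ we transfer the Euclidean instances as follows. If $g$ is a standard Gaussian vector, then $\mathbb E|\langle g,v\rangle|^q$ is proportional to $|v|^q$. By Chebyshev's inequality, a suitably scaled Gaussian matrix with $\mathrm{poly}(n,m,\alpha)$ rows therefore maps an instance into $\ell_q$ with distortion at most $2^{1/\alpha}$, with high probability. Every power changes by a factor of at most $2$. So it suffices to prove the next two theorems for $q\ge2$.

**Theorem 2.** *For each $1\le q<\infty$ there is $\varepsilon_q>0$ with the following property. For every fixed $\alpha\ge1$ there is a dimension $d$ such that every randomized algorithm for SPMPC in $\ell_q^d$ making $2^{o(n)}$ queries has ratio at least $\varepsilon_q\alpha^{q^*}$. On general metrics, every such algorithm has ratio at least $3^\alpha$.*

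**Proof.** We may assume $k\ge1$, since otherwise $\alpha$ is bounded in terms of $q$. Let $|A|=k^2$. Place sensors at the points $e_a$ and users at all points $w(\nu)$, and scale by $2^{-1/q}$. The power needed for $e_a$ to reach $w(\nu)$ is then $\operatorname{cost}_0(\nu,a)$.

By Lemma 6, every cover has power more than $k/2$. A uniformly random sensor with power $1$ misses any given user with probability at most $1/k$. Lemma 5 gives the ratio $k/3=\Omega_q(\alpha^q)$.

For general metrics, take $m$ sensors and one user for each set of $\lceil3^\alpha\rceil$ sensors. A user is at distance $3$ from the sensors in its set and at distance $1$ from the others. All remaining distances are $2$. This is a metric, so it embeds isometrically in a finite-dimensional $\ell_\infty$ space.

An assignment of power below $3^\alpha$ has all radii below $3$, and fewer than $3^\alpha$ of its radii are at least $1$. Hence it misses a user. A random sensor with power $1$ misses each user with probability $\lceil3^\alpha\rceil/m$. Apply Lemma 5 and let $m\to\infty$. $\square$

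Thus the ratio $3^\alpha+1$ of [7] is within an additive $1$ of optimal in general metrics. We next remove the penalty.

**Theorem 3.** *For each $1\le q<\infty$ there is $\varepsilon_q>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm has ratio $\max\{1,\varepsilon_q\alpha^{q^*}\}$ for all large $\alpha$ on the minimum power cover problem in $\ell_q^d$, where $\alpha$ and $d$ are part of the input.*

**Proof.** We use the following form of the hardness of Label Cover [24,25]. Given a 3SAT formula of size $M$ and an integer $j\ge1$, one can construct in time $M^{O(j)}$:

- a regular bipartite graph $(V,E)$;
- disjoint label sets $A_1,A_2$ of size $2^{O(j)}$ for its two sides;
- a set of admissible label pairs for each edge.

If the formula is satisfiable, some labeling is admissible on every edge. Otherwise, every labeling is admissible on at most a $2^{-j}$ fraction of the edges. (The usual biregular graph is made regular by replicating vertices.)

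Take $\alpha=\lceil\log^2M\rceil$, $k$ as above, $j=\lceil2\log_2k\rceil$ and $A=A_1\cup A_2$. Then $|V|=M^{O(\log\log M)}$, so $(5/3)^{\alpha/q}>k|V|$ for large $M$.

Introduce a new unit coordinate vector $f_v$ for each vertex $v$. For each label $a$ of $v$, place a sensor $(v,a)$ at $f_v+e_a$. For each edge $vv'$ and each profile $\nu$ whose support contains no admissible pair of that edge, place a user at $f_v+f_{v'}+w(\nu)$. Scale by $3^{-1/q}$. There are at most $|E|(|A|+1)^k=2^{\mathrm{polylog}\,M}$ users.

A sensor with label $a$ at $v$ or $v'$ reaches this user at power $\operatorname{cost}_1(\nu,a)$. A sensor at any other vertex needs power at least $(5/3)^{\alpha/q}$.

Suppose a labeling is admissible on every edge, and give power $1$ to the corresponding $|V|$ sensors. The profile of each user vanishes on at least one of the two labels chosen for its edge. So all users are covered.

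Conversely, suppose a cover has power at most $k|V|/8$. Each user is then covered from an endpoint of its own edge. Let $L(v)$ be the set of labels whose sensors at $v$ have power at least $1$. By regularity and Markov's inequality, at least half of the edges $vv'$ have total power at most $k/2$ at their endpoints.

For such an edge, $L(v)\times L(v')$ contains an admissible pair. Otherwise the profile from Lemma 6 would define an uncovered user. Both lists have size at most $k/2$. Choosing a random label from each nonempty list therefore satisfies an expected fraction at least $2/k^2>2^{-j}$ of the edges. Hence the formula is satisfiable.

The optimum is thus at most $|V|$ for satisfiable formulas and more than $k|V|/8$ for the others. All user–sensor distances are at least $1$, so rounding the coordinates to polynomially many bits changes powers by at most a factor of $2$. Since $k=\Omega_q(\alpha^q)$, an algorithm with expected ratio $\varepsilon_q\alpha^q$ and small $\varepsilon_q$ distinguishes the two cases with probability at least $2/3$. $\square$

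## 6. The Integrality Gap in a Given Dimension

We now show that the dependence on $d$ in Theorem 1 is the true integrality gap. As in [16], a user is described by two strings, and a sensor tests a prefix of each. Here a sensor may also pay to enlarge its range. To handle this, we index the bits by a tree, so that a user avoids a more powerful sensor by changing a bit higher in the tree.

Let $\mathcal T$ be the complete binary tree of height $h$, with $L=2^h$ leaves and $N=2L-1$ nodes. Leaves have height $0$, a node counts as its own ancestor, and $\mathcal T_v$ is the subtree at $v$. Let $i(v),j(v)\in\{1,\dots,N\}$ be the left-to-right and right-to-left preorder numbers of $v$. For $w\in\{0,1\}^{\mathcal T}$, put
$$\xi(w)=\sum_vw_v3^{-i(v)},\qquad\eta(w)=\sum_vw_v3^{-j(v)}.$$
Both lie in $[0,1/2]$. For a leaf $a$ and a string $w$, the *score* of a point $(\xi,\eta)\in\mathbb R^2$ is
$$t_{a,w}(\xi,\eta)=8\cdot9^{i(a)}(\xi-\xi(w))^2+8\cdot9^{j(a)}(\eta-\eta(w))^2.$$

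A pair of strings $(x,y)$ defines the *code point* $(\xi(x),\eta(y))$. A leaf is *straight* for this point if $x$ and $y$ agree on all its ancestors.

Two strings that agree in their first $i$ positions have $\xi$-values within $3^{-i}/2$. Two strings that differ there have $\xi$-values at least $3^{-i}/2$ apart. The same holds for $\eta$ in the order $j$. This gives two facts about code points.

- **(F1)** If $a$ is straight, then $t_{a,w}\le4$ for some $w$. Take $w=x$ on the ancestors of $a$ and the nodes to its left, and $w=y$ on the nodes to its right.
- **(F2)** Let $v$ be the ancestor of $a$ of height $g$. If $w$ differs from $x$ at a node $v'$ with $i(v')\le i(v)$, or from $y$ at a node $v'$ with $j(v')\le j(v)$, then $t_{a,w}\ge2\cdot9^g$. This holds because $i(a)\ge i(v)+g$ and $j(a)\ge j(v)+g$.

**Lemma 7.** *Let numbers $p(a,w)\ge0$ have sum $P<L2^N/4$. Then some code point has at least $L-4P/2^N$ straight leaves and satisfies $e^{t_{a,w}}>p(a,w)$ for all $(a,w)$.*

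**Proof.** Scores are nonnegative, so only pairs with $p(a,w)\ge1$ matter. For each of them, let $g\ge0$ be the least integer with $p(a,w)<\exp(2\cdot9^g)$. Then
$$2^g\cdot2^{2^{g+1}-1}\le4p(a,w).\tag{10}$$
For $g=0$ this is immediate. For $g\ge1$ it follows from $p(a,w)\ge\exp(2\cdot9^{g-1})$ and $g+2^{g+1}-3\le2\cdot9^{g-1}$. The left side of (10) is increasing and equals $L2^N$ at $g=h$, so $g<h$. Let $v$ be the ancestor of $a$ of height $g$, and *mark* the pair $(v,w|_{\mathcal T\setminus\mathcal T_v})$.

Define a procedure $\mathrm{Visit}(v)$ acting on a string $z$. If $(v,z|_{\mathcal T\setminus\mathcal T_v})$ is marked, it flips $z_v$ and returns. Otherwise it visits the left child and then the right child, if they exist. Start with $z=y$, visit the root, and let $x$ be the final string. A leaf is straight for $(x,y)$ exactly when none of its ancestors was flipped.

Consider a pair $(a,w)$ with $p(a,w)\ge1$ and its node $v$. If an ancestor of $v$ was flipped, then $x$ and $y$ differ there, so $w$ differs from one of them and (F2) applies. Otherwise $v$ was visited with an unmarked state $z$, which must differ from $w$ outside $\mathcal T_v$. At that moment, $z$ agrees with $x$ on the proper ancestors of $v$ and the nodes to its left, and with $y$ on the nodes to its right. Again (F2) applies. In both cases $e^{t_{a,w}}\ge\exp(2\cdot9^g)>p(a,w)$.

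It remains to choose $y$. The map $\mathrm{Visit}(v)$ changes only bits in $\mathcal T_v$. For fixed outside bits it is a flip, the identity, or the composition of its children's maps. By induction it is a bijection.

If $v$ is visited, the state at that moment is obtained from $y$ by applying, in order, the maps of the left siblings of the ancestors of $v$. This is a fixed bijection. For uniformly random $y$, a given mark at height $g$ therefore causes a flip with probability at most $2^{2^{g+1}-1-N}$. The flip affects $2^g$ leaves. By (10), the expected number of leaves that are not straight is at most $4P/2^N$. $\square$

**Lemma 8.** *Let $k\ge1$ be an integer and $\alpha\ge400\sqrt k\,9^N$. There is an instance in Euclidean $\mathbb R^{4k+3}$ with $kL2^N$ sensors such that:*

1. *each user is reached at power $e^8$ by at least $kL/2$ sensors;*
2. *every cover has power more than $kL2^N/8$.*

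**Proof.** The sensors are the triples $(\beta,a,w)$ with $\beta\in\{1,\dots,k\}$. A user is a $k$-tuple of planar points, each of which is a code point or a *remote point* $(\mu,0)$ with $\mu$ a positive integer. We include all tuples whose code points have at least $kL/2$ straight leaves in total and whose remote points satisfy $\sum\mu^4\le9k$. For $s=(\beta,a,w)$, let $t(u,s)$ be the score $t_{a,w}$ of the $\beta$th point of $u$.

We first realize these scores geometrically. Expanding the squares gives $t(u,s)=\langle\phi(u),\psi(s)\rangle$, where
$$\phi(u)=\big(1,(\xi_\beta,\xi_\beta^2,\eta_\beta,\eta_\beta^2)_{\beta\le k}\big),\qquad|\phi(u)|\le\sqrt{20k},\qquad|\psi(s)|\le17\cdot9^N.$$
Put $B_1=\sqrt{20k}$ and $B_2=\alpha/(4B_1)\ge17\cdot9^N$. Using one new coordinate for users and another for sensors, extend the vectors to have norms exactly $B_1$ and $B_2$.

Place $u$ at $-\phi(u)/(\sqrt2B_1)$ and $s$ at $\psi(s)/(\sqrt2B_2)$. Then $|u-s|^2=1+4t(u,s)/\alpha$ and $0\le t(u,s)\le\alpha/4$. Since $2^z\le1+z\le e^z$ on $[0,1]$,
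$$e^{t(u,s)}\le|u-s|^\alpha\le e^{2t(u,s)}.\tag{11}$$
Claim 1 follows from (F1).

Now take an assignment of total power at most $kL2^N/8$, and let $P_\beta$ be the total power of the sensors with first index $\beta$. We construct an uncovered user. If $P_\beta<L2^N/4$, choose its $\beta$th point by Lemma 7. Otherwise choose the remote point with
$$\mu=\big\lceil(P_\beta/(L2^N))^{1/4}\big\rceil.$$
Since $i(a)\ge h+1$, all scores of this remote point are at least $18\cdot9^h\mu^2$. This exceeds $\ln P_\beta$, because $\ln P_\beta\le3L+2\mu^2$.

The remote points satisfy $\sum\mu^4\le8\sum_\beta\big(1+P_\beta/(L2^N)\big)\le9k$. In either case the $\beta$th point contributes at least $L-4P_\beta/2^N$ straight leaves, and these numbers sum to at least $kL/2$. So the tuple is a user, and by (11) no sensor covers it. $\square$

**Theorem 4.** *For all $d\ge7$ and $\alpha\ge1$, the worst-case integrality gaps of (1) and (2) in Euclidean $\mathbb R^d$ are $\Theta(C(d,\alpha))$, with absolute constants. Moreover, for fixed such $d$ and $\alpha$, every randomized algorithm for SPMPC in $\mathbb R^d$ making $2^{o(n)}$ queries has ratio $\Omega\big(C(d,\alpha)/\log(2+C(d,\alpha))\big)$.*

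**Proof.** The upper bounds are Theorem 1 and (9). For the lower bounds we may assume $\alpha\ge3600$, since otherwise $C(d,\alpha)=O(1)$. Let
$$k=\min\big\{\lfloor(d-3)/4\rfloor,\ \lfloor(\alpha/3600)^2\rfloor\big\}\ge1,$$
and take the largest $h\ge0$ allowed by Lemma 8. By maximality, $\alpha/\sqrt k<400\cdot9^{4L-1}$, so $L=\Omega(\ln(1+\alpha^2/k))$. Either $d/10\le k\le d$ or $k=\Omega(\alpha^2)$. In both cases
$$G:=kL=\Omega(C(d,\alpha)).$$

In the instance of Lemma 8, give the disk of power $e^8$ at each sensor the value $2/G$. This is a fractional cover of cost $2e^82^N$, whereas every cover costs more than $G2^N/8$. So the gap of (2) is $\Omega(G)$. The same instance works for (1) when every nonempty set has a sufficiently large penalty.

For the last claim, assume $G\ge2$. Give each sensor power $e^8$ independently with probability $2\ln G/G$. Each user is missed with probability at most $1/G$. Lemma 5, with $a=2e^82^N\ln G$, $b=G2^N/8$ and $\delta=1/G$, gives the ratio $\Omega(G/\log G)$. $\square$

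## 7. Conclusions

The polynomial dependence on $\alpha$ found on the plane in [6,8] persists in every Euclidean dimension. The optimal dimension-free ratio for SPMPC with a monotone penalty oracle is $\Theta(\alpha^2)$ in Euclidean space and $\Theta_q(\alpha^{\max\{2,q\}})$ in $\ell_q$ for finite $q$. In general metrics it lies between $3^\alpha$ and $3^\alpha+1$.

Three questions are not settled here: whether Algorithm 1 can be derandomized, what the integrality gap is for $3\le d\le6$, and how to close the logarithmic factor between Theorem 1 and the query bound of Theorem 4 in a fixed dimension.
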